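# SHARP WORST-CASE CONTROL OF DEEP PREDICTION HEADS BY A SINGLE NEURON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fair representation is trained against a simple discriminator and then passed to users who may fit deep networks on it. For a continuous sensitive attribute, the recently proposed supIPM takes this discriminator to be one ReLU neuron. Its guarantee for Lipschitz prediction heads disappears as the dimension of the representation grows. We determine the guarantee that survives in every dimension. If supIPM is at most $\rho$, the largest possible worst-case disparity of a head of path norm one has **exact order $(\log(1/\rho))^{-3/2}$**. This holds for two hidden layers with any non-affine Lipschitz activation, including ReLU. For tanh, logistic and related activations it holds at every depth, with constants independent of depth, width and dimension. For the remaining activations it holds at every fixed depth up to a power of $\log\log(1/\rho)$. No kernel discriminator guarantees better than $(\log(1/\rho))^{-1}$. By duality we also obtain the optimal dimension-free depth separation: approximating such networks within $\varepsilon$ by one hidden layer costs total weight $\exp(\Theta(\varepsilon^{-2/3}))$.

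## 1 INTRODUCTION

Fair representation learning (FRL) aims to make downstream predictions fair before the downstream task is known (Zemel et al., 2013; Madras et al., 2018). All prediction heads can be covered by adding noise to the representation or restricting it to finitely many values (Gitiaux & Rangwala, 2021; Jovanović et al., 2023). Other methods leave the encoder unrestricted and penalize an integral probability metric (IPM) with a small discriminator class, such as sigmoid neurons (Kim et al., 2022), a kernel ball (Kong et al., 2025) or ReLU neurons (Park et al., 2026). Their value depends on how much a small class says about a large one.

Anonymous (2026) introduced supIPM, the largest ReLU-IPM between the conditional and marginal laws of the representation over all values of a continuous sensitive attribute. They show that a supIPM of $\rho$ bounds the worst-case disparity of a Lipschitz head by $C_d\,\rho^{2/(d+3)}$, where $d$ is the dimension of the representation. Their tabular experiments use $d=50$, where the factor $\rho^{2/(d+3)}$ exceeds $0.7$ even for $\rho=10^{-4}$. This factor is small only when $\log(1/\rho)$ is large compared with $d$. The bound therefore leaves open whether one neuron controls neural network heads in high dimension.

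The question is dual to approximating deep networks by shallow ones. Rates in fixed dimension have been studied extensively (Bach, 2017; see also arXiv:2612.20642). In growing dimension, two hidden layers can be exponentially more efficient than one (Eldan & Shamir, 2016; Daniely, 2017; Safran et al., 2024), and this persists for norms and for discriminators (Parkinson et al., 2024; Domingo-Enrich, 2022). Safran et al. (2019) stressed that such separations must be read together with the accuracy $\varepsilon$. After normalization, Daniely's example has $\varepsilon=O(d^{-3})$, so its lower bound is at most exponential in $\varepsilon^{-1/3}\log(1/\varepsilon)$. The available upper bounds replace the activations by algebraic or trigonometric polynomials layer by layer (Zhang et al., 2016; Goel et al., 2017; Venturi et al., 2022). For Lipschitz activations they are exponential in a power of $1/\varepsilon$ that is at least one and grows with the depth.

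We show that the correct power is $2/3$ and that it does not grow with the depth.

**Contributions.**

- We prove that a supIPM of $\rho$ bounds the worst-case disparity of norm-bounded deep heads at the rate $(\log(1/\rho))^{-3/2}$, uniformly in width and dimension. For tanh and related activations the bound is also uniform in depth.
- We prove a matching lower bound for every non-affine Lipschitz activation. It applies to every bounded single-neuron discriminator.
- We deduce that the cost of flattening a deep network to one hidden layer is $\exp(\Theta(\varepsilon^{-2/3}))$.
- We show that every maximum mean discrepancy (MMD) has a strictly worse dimension-free rate.

## 2 PRELIMINARIES

### 2.1 FAIR REPRESENTATION USING supIPM

An encoder $h$ maps an input $\mathbf X$ to $\mathbf Z=h(\mathbf X)$ in the Euclidean unit ball $\mathbb B^d$. The sensitive attribute $S$ lies in $[0,1]$, and we fix a version of the conditional laws $\mathbb P_{\mathbf Z|S=s}$. For a function class $\mathcal V$ and a head $f$, put

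$$\mathrm{IPM}_{\mathcal V}(\mathbb P,\mathbb Q):=\sup_{v\in\mathcal V}\Big|\int v\,\mathrm d(\mathbb P-\mathbb Q)\Big|,\qquad \mathrm{supIPM}_{\mathcal V}(\mathbf Z;S):=\sup_{s}\mathrm{IPM}_{\mathcal V}(\mathbb P_{\mathbf Z|S=s},\mathbb P_{\mathbf Z}),$$

$$\mathrm{GDP}_\infty(f):=\sup_s\big|\mathbb E[f(\mathbf Z)\mid S=s]-\mathbb E f(\mathbf Z)\big|.$$

Anonymous (2026) penalize supIPM with the class of Park et al. (2026),

$$\mathcal V_{\mathrm R}:=\{\mathbf z\mapsto(\theta^\top\mathbf z+\mu)_+:\ \|\theta\|_2=1,\ |\mu|\le1\}.$$

Our lower bound allows the larger class $\mathcal V_{\mathrm{ridge}}$ of all functions $\varphi(\theta^\top\mathbf z)$ with $\varphi:\mathbb R\to[0,2]$ Borel. On $\mathbb B^d$ it contains the ReLU, sigmoid and threshold neurons.

### 2.2 DEEP PREDICTION HEADS

Let $\sigma:\mathbb R\to\mathbb R$ be 1-Lipschitz. A network with $L$ hidden layers is

$$f(\mathbf z)=\mathbf w^\top\sigma\big(\mathbf W_L\cdots\sigma(\mathbf W_1\mathbf z+\mathbf b_1)\cdots+\mathbf b_L\big)+b.$$

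Its *path norm* (Neyshabur et al., 2015) is $|\mathbf w|^\top|\mathbf W_L|\cdots|\mathbf W_2|\,\mathbf a$. Here absolute values are entrywise and $a_j$ is the Euclidean norm of row $j$ of $\mathbf W_1$. The path norm is at most $\|\mathbf w\|_2\prod_l\|\mathbf W_l\|_F$, so weight decay controls it.

Let $\mathcal N^\sigma_L$ be the class of networks with at most $L$ hidden layers and path norm at most one. Widths, biases and the norms of individual layers are unrestricted. Bounds for path norm $B$ follow by multiplying by $B$.

We call $\sigma$ a *Bochner activation* if $\sigma'(t)=\int\cos(\omega t)\,\mathrm d\nu(\omega)$ for a probability measure $\nu$, that is, if $\sigma'$ is a real characteristic function. Examples are tanh, arctan, sine and softsign, as well as the logistic and error functions scaled to have slope one at zero.

## 3 supIPM FOR DEEP PREDICTION HEADS

### 3.1 THE BEST POSSIBLE GUARANTEE

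The strongest conclusion about deep heads that can be drawn from the value of supIPM is

$$\Omega^\sigma_L(d,\rho):=\sup\big\{\mathrm{GDP}_\infty(f):\ f\in\mathcal N_L^\sigma,\ \mathrm{supIPM}_{\mathcal V_{\mathrm R}}(\mathbf Z;S)\le\rho\big\},$$

where the supremum also runs over the laws of $(\mathbf Z,S)$ on $\mathbb B^d\times[0,1]$. Throughout, $0<\rho\le1/e$ and

$$k:=\log(1/\rho),\qquad m:=\min\{d,k\},\qquad \Psi=\Psi(d,\rho):=\rho^{1/(64d)}\,m^{-3/2}.$$

Since $x^{3/2}e^{-x/64}$ is bounded on $[0,\infty)$, there is an absolute constant $C$ with

$$\Psi(d,\rho)\le Ck^{-3/2}\qquad\text{for every }d.\tag{1}$$

### 3.2 OUTLINE OF THE ARGUMENT

The exponent $3/2$ is the sum of $1/2$ and $1$. First, the ball can be covered by $e^{O(k)}$ cells on each of which the network varies by $O(k^{-1/2})$. Second, on each cell the network can be approximated $k$ times more accurately than it varies, by a superposition of plane waves of total weight $e^{O(k)}$. ReLU-IPM controls such superpositions.

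The second step is the main one. Composing polynomial approximations would multiply their degrees. Instead, we extend each unit to a holomorphic function of one auxiliary variable, whose boundary value is the value of the unit. We truncate its Taylor series only once, after the last layer.

The idea of composing exact objects and truncating once is borrowed from quantum query algorithms, especially the transducers of Belovs et al. (2024). The gain on a cell parallels quantum mean estimation (Montanaro, 2015). The use of boundary derivatives is related to Agler et al. (2012), and the dyadic splitting in Lemma 11 is standard for operator Lipschitz functions (Aleksandrov & Peller, 2016). Our proofs do not rely on results from these works.

## 4 THEORETICAL ANALYSIS

Theorems 1 and 2 bound $\Omega_L^\sigma$ from above and below. Corollaries 3 and 4 give the finite-sample and approximation forms, and Proposition 5 treats kernels. The proofs are in Appendix A.

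**Theorem 1** (One neuron controls deep heads)**.** *There is an absolute constant $C$ with the following property. Let $\sigma$ be 1-Lipschitz, $L\ge2$ and $d\ge1$. If $\mathbb P,\mathbb Q$ are probability measures on $\mathbb B^d$ with $\mathrm{IPM}_{\mathcal V_{\mathrm R}}(\mathbb P,\mathbb Q)\le\rho$, then*

$$\mathrm{IPM}_{\mathcal N_L^\sigma}(\mathbb P,\mathbb Q)\le C\Lambda\Psi,$$

*where*

$$\Lambda:=\begin{cases}1,&\text{if }L=2\text{ or }\sigma\text{ is a Bochner activation},\\ \min\big\{(C\log(2L/\Psi))^{L-2},\ m\big\},&\text{otherwise.}\end{cases}$$

*In particular, $\Omega_L^\sigma(d,\rho)\le C\Lambda\Psi$.*

**Theorem 2** (Lower bound)**.** *Let $\sigma$ be 1-Lipschitz and not affine. There is $c_\sigma>0$ such that, for every $d\ge3$ and $\rho\in(0,1/e]$, some law of $(\mathbf Z,S)$ and some $f\in\mathcal N_2^\sigma$ satisfy*

$$\mathrm{supIPM}_{\mathcal V_{\mathrm{ridge}}}(\mathbf Z;S)\le\rho,\qquad \mathrm{GDP}_\infty(f)\ge c_\sigma\,\rho^{5/d}\,m^{-3/2}.$$

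*Moreover, $S$ is uniform and $\mathbb P_{\mathbf Z|S=s}$ is affine in $s$.*

For non-affine $\sigma$, the two theorems and (1) give

$$c_\sigma\big(\log(1/\rho)\big)^{-3/2}\ \le\ \sup_d\,\Omega^\sigma_L(d,\rho)\ \le\ C\big(\log(1/\rho)\big)^{-3/2}$$

when $L=2$, and for every $L\ge2$ when $\sigma$ is a Bochner activation. This order is attained as soon as $d\ge\max\{3,\log(1/\rho)\}$.

For other activations and fixed $L$, the two sides differ by a factor $O((\log\log(1/\rho))^{L-2})$ as $\rho\to0$. For every activation, the bound $C(\log(1/\rho))^{-1/2}$ holds uniformly in depth. For fixed $d$ and $\rho\to0$, both theorems have the form $d^{-3/2}\rho^{\Theta(1/d)}$. We have not optimized the exponent in that regime, where the exponent $2/(d+3)$ of Park et al. (2026) is better than ours.

**Remark 1** (Mixed activations)**.** The proof of Theorem 1 allows a different activation at each unit. It gives $\Lambda=1$ whenever all hidden layers other than the first and the last use Bochner activations. This includes the MLP heads evaluated by Anonymous (2026), in which a ReLU layer feeds a logistic unit.

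For the finite-sample form we use Theorem 1 of Anonymous (2026). Their Assumptions 1–4 require a density of $S$ bounded above and below, a joint density twice continuously differentiable in $s$ with integrable envelopes, and a regular smoothing kernel with bandwidth $\gamma_n$. They also require an encoder class $\mathcal E_n$ with covering numbers at most $(A_n/\eta)^{\mathfrak v_n}$ at radius $\eta$. Put

$$\Gamma_{n,\delta}:=(\mathfrak v_n+d)\log\frac{A_nn}{\gamma_n}+\log\frac1\delta,\qquad r_{n,\delta}:=\gamma_n^2+\sqrt{\frac{\Gamma_{n,\delta}}{n\gamma_n}}.$$

Their theorem provides constants $C_0,c_0$ such that the following holds when $\Gamma_{n,\delta}\le c_0n\gamma_n$. With probability at least $1-\delta$, their estimator $\widehat D_n(h)$ is within $C_0r_{n,\delta}$ of the population supIPM for all $h\in\mathcal E_n$. Suprema over $s$ are taken there on an interior interval $\mathcal S_n$, and we write $\mathrm{GDP}_{\infty,n}$ for the disparity on that interval.

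**Corollary 3.** *Under these conditions, with probability at least $1-\delta$, the following holds for every $h\in\mathcal E_n$ with $\widehat\rho:=\widehat D_n(h)+C_0r_{n,\delta}\le1/e$. Every head $f$ with at most $L$ hidden layers and path norm at most $B$ satisfies*

$$\mathrm{GDP}_{\infty,n}(f\circ h)\le CB\Lambda\,\Psi(d,\widehat\rho),$$

*where $\Lambda$ is evaluated at $\widehat\rho$.*

When $\Lambda=1$ and $\widehat\rho$ is polynomially small in $n$, the disparity is thus $O(B(\log n)^{-3/2})$. The dimension enters only through the linear term in $\Gamma_{n,\delta}$.

A *shallow network* is a function $b+\sum_{j=1}^Ja_jv_j$. Its width is $J$ and its total weight is $\sum_j|a_j|$.

**Corollary 4** (Optimal depth separation)**.** *Let $\sigma$ be 1-Lipschitz, $L\ge2$ and $0<\varepsilon\le1/2$.*

*(i) If $L=2$ or $\sigma$ is a Bochner activation, every $f\in\mathcal N_L^\sigma$ is within $\varepsilon$, uniformly on $\mathbb B^d$, of a shallow network with units in $\mathcal V_{\mathrm R}$ whose width and total weight are at most $\exp(C\varepsilon^{-2/3})$. The constant $C$ is absolute. In the other cases the same holds with $\exp\big(C_L(\varepsilon^{-1}\log^{L-2}(1/\varepsilon))^{2/3}\big)$.*

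*(ii) Let $\sigma$ be non-affine, let $\varepsilon$ be small enough in terms of $\sigma$, and let $d\ge\varepsilon^{-2/3}$. There is $f\in\mathcal N_2^\sigma$ such that every shallow network with units in $\mathcal V_{\mathrm{ridge}}$ that is uniformly within $\varepsilon$ of $f$ has total weight at least $\exp(c_\sigma\varepsilon^{-2/3})$.*

Finally, the exponent $3/2$ is out of reach of kernels. The proof uses the symmetrization idea behind the kernel lower bounds of Daniely et al. (2014). Related separations between metrics appear in Domingo-Enrich & Mroueh (2021).

**Proposition 5** (Kernel discriminators)**.** *Let $\sigma$ be 1-Lipschitz and not affine, and let $d\ge C_\sigma\log^2(1/\rho)$. Let $\mathcal V_K$ be the unit ball of the reproducing kernel Hilbert space of any kernel on $\mathbb B^d$ with $K(\mathbf z,\mathbf z)\le1$. Then some law of $(\mathbf Z,S)$ and some $f\in\mathcal N^\sigma_1$ satisfy*

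$$\mathrm{supIPM}_{\mathcal V_K}(\mathbf Z;S)\le\rho,\qquad\mathrm{GDP}_\infty(f)\ge c_\sigma/\log(1/\rho).$$

## 5 CONCLUSION

A single ReLU neuron controls norm-bounded deep heads in every dimension, at a better rate than any kernel. The guarantee is nevertheless expensive: in high dimension, ensuring disparity $\varepsilon$ for heads of path norm $B$ requires a supIPM of $\exp(-\Theta((B/\varepsilon)^{2/3}))$, and no other bounded single neuron improves on this. We have not optimized the constants, so the results identify rates rather than numerical certificates. For ReLU heads with three or more hidden layers, it remains open whether the iterated logarithm is necessary and whether the exponent $3/2$ holds uniformly in depth.

# APPENDIX

## A PROOFS OF THE MAIN RESULTS

### A.1 NOTATION AND AUXILIARY INEQUALITIES

The letters $C,c$ denote positive absolute constants that may change between occurrences, and subscripts indicate other dependence. Distances and closures of real function classes are taken in the supremum norm on $\mathbb B^d$. In Appendices A.2 and A.3, $\mathbb P$ and $\mathbb Q$ are as in Theorem 1. We write $\mathbb D$ for the open unit disc.

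**Normal form.** Let $\mathcal G_0:=\{\theta^\top\mathbf z+b:\|\theta\|_2\le1\}$. Let $\mathcal G_l$ consist of the finite sums

$$b+\sum_ja_j\,\varphi_j(g_j),\qquad \sum_j|a_j|\le1,\quad g_j\in\mathcal G_{l-1},\quad\varphi_j(t)=\frac{\sigma(\lambda_jt)}{\lambda_j},\quad\lambda_j\ne0.\tag{2}$$

These are exactly the networks with $l$ hidden layers and path norm at most one. To obtain (2), divide each pre-activation by its own path norm $\lambda_j$; units with $\lambda_j=0$ are constant. Every $\varphi_j$ and every member of $\mathcal G_l$ is 1-Lipschitz.

**Atoms.** Let $M,\omega>0$. An entire function $\varphi$, real on $\mathbb R$, is an *$(M,\omega)$-atom* if for each $x\in\mathbb R$ there are $\alpha,\beta\ge0$ with $\alpha^2+\beta^2\le1$ such that

$$|\varphi^{(p)}(x)|\le\alpha M\omega^p\quad(p\ge0\text{ even}),\qquad|\varphi^{(p)}(x)|\le\beta M\omega^p\quad(p\text{ odd}).$$

For example, $\pm M\sin(\omega x)$ is an $(M,\omega)$-atom.

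A *base function* is $\varphi(\theta^\top\mathbf z)$, where $\|\theta\|_2\le1$ and all difference quotients of $\varphi:\mathbb R\to\mathbb R$ lie in $[1/3,1]$. Let $\mathcal A$ be the smallest class of functions on $\mathbb R^d$ that contains the base functions and is closed under the operation

$$g=b+\sum_{j=1}^J\varphi_j(g_j),\qquad J\ge1,\quad\varphi_j\text{ an }(M_j,\omega_j)\text{-atom},\quad\sum_jM_j\omega_j\le1.\tag{3}$$

Every member of $\mathcal A$ is 1-Lipschitz.

**A Banach algebra.** For $0<r\le1$, let $\mathbb A_r$ be the space of functions $F(\mathbf z)=\int e^{i\xi^\top\mathbf z}\mathrm d\nu(\xi)$ on $\mathbb R^d$, where $\nu$ is a complex measure and

$$\|F\|:=\int(1+r\|\xi\|_2)^{1/4}\,\mathrm d|\nu|(\xi)<\infty.$$

The weight is submultiplicative, so $\mathbb A_r$ is a commutative Banach algebra with $\|1\|=1$. Conjugation is an isometry, and $|F(\mathbf z)|\le\|F\|$.

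**Bernstein's inequalities.** An entire function of exponential type at most $\omega$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|\varphi^{(p)}|\le\omega^p\sup_{\mathbb R}|\varphi|$ (Boas, 1954, Chapter 11). A polynomial $q$ of degree at most $p$ satisfies $|q'|\le3p|I|^{-1}\sup_I|q|$ on the middle half of an interval $I$ (DeVore & Lorentz, 1993, Chapter 4).

**Fejér means.** For a harmonic function $U=\operatorname{Re}\sum_{p\ge0}c_p\zeta^p$ on $\mathbb D$, put $\mathsf F_NU:=\operatorname{Re}\sum_{p<N}(1-p/N)c_p$. If $U\ge0$, then

$$0\le\mathsf F_NU\le\frac2N\liminf_{\zeta\uparrow1}\frac{U(\zeta)}{1-\zeta},\tag{4}$$

where the limit is along the real axis. Indeed, $U(\zeta)=\int\frac{1-|\zeta|^2}{|1-\zeta w|^2}\mathrm d\mu(w)$ for a positive measure $\mu$ on the unit circle. Hence

$$\mathsf F_NU=\frac1N\int|1+w+\dots+w^{N-1}|^2\,\mathrm d\mu\le\frac4N\int\frac{\mathrm d\mu}{|1-w|^2},$$

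and by Fatou's lemma the lower limit in (4) is at least $2\int|1-w|^{-2}\mathrm d\mu$.

### A.2 AUXILIARY LEMMAS

**Lemma 6.** *Let $0<r\le1$.*

*(i) Every $F\in\mathbb A_r$ satisfies $|\int F\,\mathrm d(\mathbb P-\mathbb Q)|\le2r^{-1/4}\rho^{1/8}\|F\|$.*

*(ii) If $\varphi$ is in the Sobolev space $H^1(\mathbb R)$, $\|\theta\|_2\le1$ and $b\in\mathbb R$, then $\mathbf z\mapsto\varphi(\theta^\top\mathbf z/r+b)$ has norm at most $C\|\varphi\|_{H^1}$ in $\mathbb A_r$.*

*Proof.* (i) For $|t|\le1$ and $\omega\ge0$, Taylor's formula gives

$$e^{i\omega t}=e^{-i\omega}+i\omega e^{-i\omega}(t+1)_+-\omega^2\int_{-1}^1e^{i\omega x}(t-x)_+\,\mathrm dx.$$

With $\omega=\|\xi\|_2$, it follows that

$$\Big|\int e^{i\xi^\top\mathbf z}\mathrm d(\mathbb P-\mathbb Q)\Big|\le2\min\{1,(1+\omega)^2\rho\}\le2(1+\omega)^{1/4}\rho^{1/8}.$$

Use $1+\omega\le(1+r\omega)/r$ and integrate against $|\nu|$.

(ii) Write $\varphi(x)=\int\widehat\varphi(\omega)e^{i\omega x}\mathrm d\omega$. The norm is at most $\int(1+|\omega|)^{1/4}|\widehat\varphi(\omega)|\,\mathrm d\omega$. The Cauchy–Schwarz inequality finishes the proof, because $(1+|\omega|)^{1/2}/(1+\omega^2)$ is integrable. ∎

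Call a $d\times d$ matrix $\Sigma$ *admissible* if it is positive semidefinite with trace at most one. Write $\|\mathbf x\|_\Sigma^2:=\mathbf x^\top\Sigma\mathbf x$ and define the cells

$$E_{\mathbf y,r}:=\{\mathbf z\in\mathbb B^d:\|\mathbf z-\mathbf y\|^2_\Sigma\le2r^2\}.$$

**Lemma 7** (Localization)**.** *Let $f$ be 1-Lipschitz, $\Sigma$ admissible, $A\ge1$ and $\gamma\in\{0,1\}$. Suppose that, for every $r\in(0,1]$, every integer $N\ge1$ and every $\mathbf y$ with $\|\mathbf y\|_2\le2$, there is $F_{\mathbf y}\in\mathbb A_r$ with*

$$\|F_{\mathbf y}\|\le A^N,\qquad|f-F_{\mathbf y}|\le ArN^{-\gamma}\ \text{ on }E_{\mathbf y,r}.$$

*Then $|\int f\,\mathrm d(\mathbb P-\mathbb Q)|\le C_A\,m^{1-\gamma}\Psi$.*

*Proof.* Use orthonormal coordinates in which $\Sigma$ is diagonal with entries $\lambda_1\ge\lambda_2\ge\cdots$. Fix $N\le d$ and $\tau\in(0,1]$, with $\tau=1$ unless $N=d$, and put $r:=\tau/\sqrt N$. For $\mathbf y\in\mathbb R^N\times\{0\}$ let

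$$w_{\mathbf y}(\mathbf z):=\prod_{j=1}^N\frac1r\Big(1-\frac{|z_j-y_j|}r\Big)_+.$$

Then $\int w_{\mathbf y}(\mathbf z)\,\mathrm d\mathbf y=1$, and $\|w_{\mathbf y}\|\le(C/r)^N$ by Lemma 6(ii).

Suppose $\mathbf z\in\mathbb B^d$ and $w_{\mathbf y}(\mathbf z)>0$. Then $\|\mathbf y\|_2\le1+r\sqrt N\le2$. The first $N$ coordinates contribute at most $r^2$ to $\|\mathbf z-\mathbf y\|_\Sigma^2$. If $N<d$, the others contribute at most $\lambda_{N+1}\le1/N=r^2$. Thus $\mathbf z\in E_{\mathbf y,r}$.

For $\|\mathbf y\|_2\le2$, Lemma 6(i) applied to $w_{\mathbf y}F_{\mathbf y}$ now gives

$$\Big|\int w_{\mathbf y}f\,\mathrm d(\mathbb P-\mathbb Q)\Big|\le ArN^{-\gamma}\int w_{\mathbf y}\,\mathrm d(\mathbb P+\mathbb Q)+2r^{-1/4}\rho^{1/8}(CA/r)^N.$$

Integrate over the ball of radius 2 in $\mathbb R^N$, whose volume is at most $(C/\sqrt N)^N$. For some $A_0\ge e$ depending only on $A$, we obtain

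$$\Big|\int f\,\mathrm d(\mathbb P-\mathbb Q)\Big|\le2A\tau N^{-1/2-\gamma}+(A_0/\tau^2)^N\rho^{1/8}.\tag{5}$$

If $k<32\log A_0$, then $\Psi\ge c_A$ and the trivial bound 2 suffices. Otherwise take $N:=\min\{d,\lfloor k/(32\log A_0)\rfloor\}\ge c_Am$.

If $N=d$, take $\tau:=\rho^{1/(64d)}$. If $N<d$, then $k<32d\log A_0$, so $\tau=1\le A_0^{1/2}\rho^{1/(64d)}$. In both cases the first term of (5) is at most $C_Am^{1-\gamma}\Psi$. The second is at most $\rho^{-1/32-1/32+1/8}=\rho^{1/16}\le C\Psi$. ∎

The next lemma is the reason that depth costs nothing: one activation preserves two sets of inequalities with no loss in the constants.

**Lemma 8** (One activation)**.** *There is an absolute $\eta\in(0,1/8]$ such that every $(M,\omega)$-atom $\varphi$ has the following properties. Write*

$$\widetilde G:=\frac{\varphi(G)}{\cos\omega T},\qquad\widetilde T:=M\tan\omega T.$$

*(i) If $G,T\in\mathbb C$ satisfy $\operatorname{Im}T>0$ and $|\operatorname{Im}G|\le\operatorname{Im}T$, then so do $\widetilde G,\widetilde T$.*

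*(ii) Let $G_0\in\mathbb R$ and $T_0>0$, and let $G,T\in\mathbb A_r$ satisfy*

$$\|G-G_0\|\le\eta T_0,\qquad\|T-iT_0\|\le\eta^2T_0.\tag{6}$$

*Then $\widetilde G,\widetilde T$ satisfy (6) with $\widetilde G_0:=\varphi(G_0)/\cosh\omega T_0$ and $\widetilde T_0:=M\tanh\omega T_0$. They are power series in $(G-G_0,T-iT_0)$ that converge in $\mathbb A_r$, uniformly on the set (6).*

*Proof.* By rescaling, assume $M=\omega=1$.

(i) Write $T=x+iv$ and $G=x'+iu$ with $|u|\le v$. The Taylor series of $\varphi$ at $x'$ gives $|\operatorname{Re}\varphi(G)|\le\alpha\cosh v$ and $|\operatorname{Im}\varphi(G)|\le\beta\sinh v$. Since $\overline{\cos T}=\cos x\cosh v+i\sin x\sinh v$,

$$\big|\operatorname{Im}\big(\varphi(G)\overline{\cos T}\big)\big|\le(\alpha|\sin x|+\beta|\cos x|)\sinh v\cosh v\le\sinh v\cosh v.$$

The right side is positive and equals $\operatorname{Im}(\sin T\,\overline{\cos T})$. Divide by $|\cos T|^2$.

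(ii) Put $x:=T_0$, and let $\alpha,\beta$ be the constants of the atom at $G_0$. For complex $a,a'$ with $|a|,|a'|\le1/4$, define $R_1,R_2$ by

$$\tan(ix+xa)=i\tanh x+\frac{x\,a}{\cosh^2x}+R_1(a),$$

$$\frac{\varphi(G_0+xa')}{\cos(ix+xa)}=\frac{\varphi(G_0)}{\cosh x}+\frac{x\varphi'(G_0)\,a'}{\cosh x}+R_2(a,a').$$

The displayed coefficients of $a$ and $a'$ have moduli at most $(1-D_1)\tanh x$ and $(1-D_2)\tanh x$, where

$$D_1:=1-\frac{2x}{\sinh2x}\ge c\min\{x^2,1\},\qquad D_2:=1-\frac{\beta x}{\sinh x}\ge c\big(\alpha^2+\min\{x^2,1\}\big).$$

For the last inequality, use $D_2\ge\max\{1-\beta,\,1-x/\sinh x\}$ and $1-\beta\ge\alpha^2/2$. We claim that

$$|R_j|\le CD_j\tanh x,\qquad j=1,2.\tag{7}$$

If $x\ge1$, then

$$|\cos(ix+xa)|\ge\sinh(3x/4),\qquad|\tan(ix+xa)|\le\coth(3x/4),\qquad|\varphi(G_0+xa')|\le e^{x/4}.$$

Hence $R_1$ and $R_2$ are bounded by an absolute constant, while $D_j\tanh x\ge c$.

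If $x\le1$, then $|ix+xa|\le5/4<\pi/2$. The expansion $\tan w=w+O(|w|^3)$ gives $R_1=O(x^3)$. Both $1/\cos(ix+xa)$ and $1/\cosh x$ equal $1+O(x^2)$. Moreover $|\varphi(G_0)|\le\alpha$ and

$$\varphi(G_0+xa')=\varphi(G_0)+x\varphi'(G_0)a'+O(\alpha x^2+x^3).$$

Thus $R_2=O(\alpha x^2+x^3)=O(x(\alpha^2+x^2))$, which proves (7).

By Cauchy's estimates, each Taylor coefficient of $R_j$ of total degree $p$ has modulus at most $C4^pD_j\tanh x$. The series of $R_1$ starts at $a^2$. The series of $R_2$ contains neither the monomial $1$ nor the monomial $a'$. Now substitute the algebra elements $a=(T-ix)/x$ and $a'=(G-G_0)/x$, whose norms are at most $\eta^2$ and $\eta$. For $\eta\le1/8$ the series converge uniformly, and

$$\|\widetilde T-i\widetilde T_0\|\le\big((1-D_1)\eta^2+CD_1\eta^4\big)\widetilde T_0,\qquad\|\widetilde G-\widetilde G_0\|\le\big((1-D_2)\eta+CD_2\eta^2\big)\widetilde T_0.$$

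It remains to choose $\eta\le\min\{1/8,1/C\}$. ∎

**Lemma 9** (Holomorphic extension)**.** *There is an absolute $\zeta_0\in(0,1)$ such that every $g\in\mathcal A$ has an admissible $\Sigma$ with the following property. For each $\mathbf y\in\mathbb R^d$ and $r\in(0,1]$, there are functions $G,T$ on $\mathbb D\times\mathbb R^d$, holomorphic in the first variable $\zeta$, such that:*

*(i) $\operatorname{Im}T>0$ and $|\operatorname{Im}G|\le\operatorname{Im}T$.*

*(ii) For each $\mathbf z$, both functions extend holomorphically to a neighborhood of $\zeta=1$, and*

$$G(1,\mathbf z)=g(\mathbf z),\qquad T(1,\mathbf z)=0,\qquad|\partial_\zeta T(1,\mathbf z)|\le\frac{r^2+\|\mathbf z-\mathbf y\|_\Sigma^2}{2r}.$$

*(iii) $G(0,\cdot)=G_0$ and $T(0,\cdot)=iT_0$ for constants $G_0\in\mathbb R$ and $T_0>0$. On $|\zeta|<\zeta_0$, the maps $\zeta\mapsto G(\zeta,\cdot)$ and $\zeta\mapsto T(\zeta,\cdot)$ are holomorphic with values in $\mathbb A_r$ and satisfy (6).*

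*Proof.* We use induction on the construction of $g$.

*Base functions.* Let $g=\varphi(\theta^\top\mathbf z)$ and $\Sigma:=\theta\theta^\top$. Put $t:=g(\mathbf z)-g(\mathbf y)$ and $u:=(t-ir)/(t+ir)$, so that $|u|=1$ and $u\ne1$. Define

$$H^+:=ir\frac{1+\zeta u}{1-\zeta u},\qquad H^-:=ir\frac{1+\zeta\bar u}{1-\zeta\bar u},$$

$$G:=g(\mathbf y)+\frac{H^+-H^-}2,\qquad T:=\frac{H^++H^-}2.$$

Both $H^\pm$ have positive imaginary part on $\mathbb D$, which gives (i). At $\zeta=1$ they equal $\pm t$, and both have derivative $-i(t^2+r^2)/(2r)$. Since $|t|\le\|\mathbf z-\mathbf y\|_\Sigma$, this gives (ii).

For (iii), put $\chi(x):=(\varphi(\theta^\top\mathbf y+rx)-\varphi(\theta^\top\mathbf y))/r$. Then $u=1-2i/(\chi(x)+i)$ at $x=\theta^\top(\mathbf z-\mathbf y)/r$. Since $|\chi(x)|\ge|x|/3$ and $|\chi'|\le1$, the function $1/(\chi+i)$ has $H^1$ norm at most $C$. By Lemma 6(ii), $\|u\|=\|\bar u\|\le C$. The expansion $H^+=ir+2ir\sum_{p\ge1}\zeta^pu^p$ and its analogue for $H^-$ give (iii), with $G_0=g(\mathbf y)$, $T_0=r$ and a small absolute $\zeta_0$.

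*The operation (3).* Given $(\Sigma_j,G_j,T_j)$ for $g_j$, define

$$\Sigma:=\sum_jM_j\omega_j\Sigma_j,\qquad G:=b+\sum_j\frac{\varphi_j(G_j)}{\cos\omega_jT_j},\qquad T:=\sum_jM_j\tan\omega_jT_j.$$

The matrix $\Sigma$ is admissible. Summing the inequalities of Lemma 8 over $j$ gives (i) and (iii), with the same $\zeta_0$. Since $T_j(1,\mathbf z)=0$, both functions are holomorphic near $\zeta=1$, where they take the values $g(\mathbf z)$ and $0$. Finally,

$$\partial_\zeta T(1,\mathbf z)=\sum_jM_j\omega_j\,\partial_\zeta T_j(1,\mathbf z),$$

and $\sum_jM_j\omega_j\le1$ gives the bound in (ii). ∎

**Lemma 10** (Approximation on a cell)**.** *Let $g\in\mathcal A$, with $\Sigma$ as in Lemma 9, and choose $a$ with $g(\mathbb B^d)\subset[a,a+2]$. Let $\varphi$ be 1-Lipschitz with $\varphi(a)=0$. For all $\mathbf y$, $r\in(0,1]$ and $N\ge1$, there is $F\in\mathbb A_r$ with*

$$\|F\|\le C^N,\qquad|\varphi(g)-F|\le Cr/N\ \text{ on }E_{\mathbf y,r}.$$

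*Proof.* Let $H:=G+T$ and $H_0:=G_0+iT_0$. We have $0\le\operatorname{Im}H\le2\operatorname{Im}T$. Since $\operatorname{Im}H_0>0$, the minimum principle gives $\operatorname{Im}H>0$ on $\mathbb D$. For $x\in\mathbb R$, define

$$U_x(\zeta,\mathbf z):=1-\frac1\pi\arg\big(H(\zeta,\mathbf z)-x\big)\in(0,1),\qquad p_x(\mathbf z):=\mathsf F_NU_x(\cdot,\mathbf z).$$

The function $U_x$ is harmonic in $\zeta$. Applying (4) to $U_x$ and $1-U_x$ shows that $0\le p_x\le1$.

*Step 1: accuracy.* Fix $\mathbf z\in E_{\mathbf y,r}$ and $x\ne g(\mathbf z)$, and let $\iota:=\mathbf 1\{g(\mathbf z)>x\}$. The function $|U_x-\iota|$ is either $U_x$ or $1-U_x$, so it is positive and harmonic. Near $\zeta=1$ it equals

$$\frac1\pi\arctan\frac{\operatorname{Im}H}{|\operatorname{Re}H-x|}.$$

By Lemma 9(ii), as $\zeta\uparrow1$ we have $H\to g(\mathbf z)$ and $\operatorname{Im}H\le2|T|\le(3r+o(1))(1-\zeta)$. Hence (4) gives

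$$|p_x(\mathbf z)-\iota|\le\frac{3r}{N|g(\mathbf z)-x|}.\tag{8}$$

*Step 2: norm.* For $|\zeta|<\zeta_0$, we have $\|H-H_0\|\le2\eta T_0\le|H_0-x|/4$. Therefore

$$\log(H-x)-\log(H_0-x)=\log\Big(1+\frac{H-H_0}{H_0-x}\Big)$$

is holomorphic there with values in $\mathbb A_r$, and its norm is at most one. By Cauchy's estimates, its Taylor coefficient of order $j$ has norm at most $\zeta_0^{-j}$. Since $U_x(0,\cdot)$ is a constant in $(0,1)$, it follows that $\|p_x\|\le C^N$. The same series shows that $x\mapsto p_x$ is continuous into $\mathbb A_r$.

*Step 3: integration over thresholds.* Let $q(p):=3p^2-2p^3$. For $p\in[0,1]$ and $\iota\in\{0,1\}$, we have $|q(p)-\iota|\le\min\{1,3|p-\iota|^2\}$. Put

$$F:=\int_a^{a+2}\varphi'(x)\,q(p_x)\,\mathrm dx.$$

By Step 2, $\|F\|\le C^N$. On $\mathbb B^d$ we have $\varphi(g)=\int_a^{a+2}\varphi'(x)\mathbf 1\{g>x\}\,\mathrm dx$. So (8) gives, on $E_{\mathbf y,r}$,

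$$|\varphi(g)-F|\le\int_{\mathbb R}\min\Big\{1,\frac{27r^2}{N^2t^2}\Big\}\,\mathrm dt\le\frac{Cr}N.\qquad∎$$

**Lemma 11** (Networks and atoms)**.** *Let $\overline{\mathcal A}$ be the closure of $\mathcal A$.*

*(i) If $\sigma$ is a Bochner activation, then $\mathcal G_l\subset\overline{\mathcal A}$ for every $l$.*

*(ii) Let $\sigma$ be 1-Lipschitz, $\delta\in(0,1]$ and $l\ge1$. Every member of $\mathcal G_l$ is within $(l-1)\delta$ of a member of $5\kappa^{l-1}\overline{\mathcal A}$, where $\kappa:=C\log(2/\delta)\ge1$.*

*Proof.* By continuity, $\overline{\mathcal A}$ is closed under (3). Since $\sin(\omega t)/\omega\to t$ locally uniformly as $\omega\to0$, the class $\overline{\mathcal A}$ is convex, symmetric and invariant under adding constants. By rescaling, if $g\in K\overline{\mathcal A}$ and $\varphi$ is an $(M,\omega)$-atom, then

$$\varphi(g)\in M\omega K\,\overline{\mathcal A}.\tag{9}$$

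(i) Each $\varphi_j$ in (2) has the form $\varphi_j(0)+\int\omega^{-1}\sin(\omega t)\,\mathrm d\nu_j(\omega)$ with $\nu_j$ a probability measure, where the integrand is $t$ at $\omega=0$. Up to a constant, it is thus a locally uniform limit of convex combinations of $(1/\omega,\omega)$-atoms. Since $\mathcal G_0\subset\mathcal A$, induction and (9) prove the claim.

(ii) A 1-Lipschitz $\varphi$ equals $3\varphi_1(t)-2t$, where $\varphi_1(t):=(\varphi(t)+2t)/3$ has difference quotients in $[1/3,1]$. Hence $\mathcal G_1\subset5\overline{\mathcal A}$.

For the induction step, consider one term $\varphi(g)$ of (2). The range of $g$ on $\mathbb B^d$ is an interval of length at most 2. Make $\varphi$ constant on each side of this interval and subtract a constant, so that $\varphi$ is 1-Lipschitz and $|\varphi|\le1$ on $\mathbb R$.

Let $\mathsf K$ be the probability density proportional to $(\sin(t/4)/t)^4$, and let $\varphi_{[j]}$ be the convolution of $\varphi$ with $2^j\mathsf K(2^j\,\cdot)$. Then $\varphi_{[j]}$ has exponential type at most $2^j$, and $|\varphi-\varphi_{[j]}|\le C2^{-j}$ on $\mathbb R$. By Bernstein's inequality, $\varphi_{[0]}$ is a $(C,1)$-atom and $\varphi_{[j]}-\varphi_{[j-1]}$ is a $(C2^{-j},2^j)$-atom.

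Choose $J\le C\log(2/\delta)$ with $|\varphi-\varphi_{[J]}|\le\delta$. If $\tilde g\in K\overline{\mathcal A}$, then (9) gives $\varphi_{[J]}(\tilde g)\in\kappa K\overline{\mathcal A}$. Also $|\varphi(g)-\varphi_{[J]}(\tilde g)|\le|g-\tilde g|+\delta$. Summing with the weights $a_j$ completes the induction. ∎

For the lower bounds, let $\sigma$ be non-affine. Then $\sigma(\cdot+a)-\sigma$ is nonconstant for some $a$, since otherwise $\sigma-\sigma(0)$ would be continuous and additive. Let $\psi$ be the convolution of $\frac12(\sigma(\cdot+a)-\sigma)$ with a smooth, compactly supported probability density, chosen narrow enough that $\psi$ is nonconstant. Then $\psi$ is 1-Lipschitz and bounded, and all its derivatives are bounded. Approximating the convolution by Riemann sums shows that

$$g\in\overline{\mathcal G_l}\quad\Longrightarrow\quad\psi(\lambda g+b)/\lambda\in\overline{\mathcal G_{l+1}}\qquad(\lambda\ne0,\ b\in\mathbb R).\tag{10}$$

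**Lemma 12** (Moment matching)**.** *Let $I$ be a compact interval of positive length, $p\ge1$ an integer, and $F\in C^1(I)$ with $\min_I|F'|>0$. There are $\lambda\ne0$, $b\in\mathbb R$ and probability measures $\nu_\pm$ on $I$ with equal moments up to order $p$ such that*

$$\Big|\int\frac{\psi(\lambda F+b)}\lambda\,\mathrm d(\nu_+-\nu_-)\Big|\ge c_\sigma\frac{|I|}p\min_I|F'|.$$

*Proof.* Fix $t_0,t_1$ with $\Delta:=|\psi(t_1)-\psi(t_0)|>0$, and put $h:=\Delta/(12\|\psi\|_\infty)\le1/6$. Let $u_0$ be the midpoint of $I$ and $u_1:=u_0+h|I|/p$. Choose $\lambda,b$ with $\lambda F(u_j)+b=t_j$ for $j=0,1$. Then

$$\frac1{|\lambda|}\ge\frac{h|I|\min_I|F'|}{p\,|t_1-t_0|}.$$

Let $q$ be a best uniform approximation of degree at most $p$ to $\psi(\lambda F+b)$ on $I$, with error $E$. Since $E\le\|\psi\|_\infty$, we have $\sup_I|q|\le2\|\psi\|_\infty$. Bernstein's inequality gives

$$\Delta\le2E+|q(u_1)-q(u_0)|\le2E+6h\|\psi\|_\infty,$$

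so $E\ge\Delta/4$.

By the Hahn–Banach theorem, some signed measure on $I$ of total variation norm 2 annihilates the polynomials of degree at most $p$ and integrates $\psi(\lambda F+b)$ to $2E$. It has total mass zero, so its positive and negative parts are the required probability measures. ∎

### A.3 PROOF OF THEOREM 1

*Proof.* Let $g\in\mathcal A$ and let $\varphi$ be 1-Lipschitz. After subtracting a constant from $\varphi$, Lemma 10 verifies the hypothesis of Lemma 7 for $\varphi(g)$, with $\gamma=1$ and an absolute $A$. Taking uniform limits and rescaling, we obtain

$$\Big|\int\varphi(g)\,\mathrm d(\mathbb P-\mathbb Q)\Big|\le CK\Psi\qquad\text{for all }K>0,\ g\in K\overline{\mathcal A}\text{ and 1-Lipschitz }\varphi.\tag{11}$$

Let $f\in\mathcal G_l$ with $l\le L$. If $\sigma$ is a Bochner activation or $l\le1$, then $f\in5\overline{\mathcal A}$ by Lemma 11. In that case (11) with $\varphi(t)=t$ gives the bound $C\Psi$.

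Otherwise write $f$ as in (2), and apply Lemma 11(ii) to each $g_j\in\mathcal G_{l-1}$ with $\delta:=\Psi/L\le1$. Each $g_j$ is within $\Psi$ of $5\kappa^{l-2}\overline{\mathcal A}$, where $\kappa=C\log(2L/\Psi)$. By (11),

$$\Big|\int f\,\mathrm d(\mathbb P-\mathbb Q)\Big|\le2\Psi+C\kappa^{L-2}\Psi.$$

For $L=2$, this is at most $C\Psi$.

It remains to prove the bound $Cm\Psi$. Define $\Sigma_{\theta^\top\mathbf z+b}:=\theta\theta^\top$ and, along (2), $\Sigma_f:=\sum_j|a_j|\Sigma_{g_j}$. These matrices are admissible. Induction and the Cauchy–Schwarz inequality give $|f(\mathbf z)-f(\mathbf y)|\le\|\mathbf z-\mathbf y\|_{\Sigma_f}$. After normalizing $f(0)=0$, Lemma 7 applies with the constants $F_{\mathbf y}:=f(\mathbf y)$, $A=2$ and $\gamma=0$.

The statement about $\Omega_L^\sigma$ follows by taking $\mathbb P=\mathbb P_{\mathbf Z|S=s}$ and $\mathbb Q=\mathbb P_{\mathbf Z}$ for each $s$. ∎

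### A.4 PROOF OF THEOREM 2

Radial examples for depth separation go back to Eldan & Shamir (2016). The reduction to a moment problem in odd dimension is close to that of Wojtowytsch (2022).

*Proof.* Given two laws $\mathbb P_\pm$ on $\mathbb B^d$, let $S$ be uniform and $\mathbb P_{\mathbf Z|S=s}:=s\mathbb P_++(1-s)\mathbb P_-$. Then, for every $\mathcal V$ and $f$,

$$\mathrm{supIPM}_{\mathcal V}(\mathbf Z;S)=\tfrac12\mathrm{IPM}_{\mathcal V}(\mathbb P_+,\mathbb P_-),\qquad\mathrm{GDP}_\infty(f)=\tfrac12\Big|\int f\,\mathrm d(\mathbb P_+-\mathbb P_-)\Big|.\tag{12}$$

Let $p$ be the largest odd integer not exceeding $\max\{3,m\}$. Then $p\le d$, $p\le3m$ and $p-1\ge2m/5$. Put $\tau:=\rho^{2/(p-1)}$. Since $p=3$ or $p\le k$, we have $\tau\le1/e$. Also

$$\tau\ge\rho^{5/m}\ge e^{-5}\rho^{5/d}.$$

Let $I:=[1,(1-\tau)^{-1/2}]\subset[1,2]$, so that $|I|\ge\tau/2$. Let $\mathbf U$ be uniform on the unit sphere of $\mathbb R^p\subset\mathbb R^d$.

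*Step 1: the head.* The variable $V:=\sqrt p\,U_1$ has mean 0, variance 1 and fourth moment at most 3. Since $\psi$ is bounded and nonconstant, $\psi''(b_0)\ne0$ for some $b_0$. For $\lambda_0>0$ define

$$g(\mathbf z):=\frac{\mathbb E\,\psi(\lambda_0\sqrt p\,\mathbf U^\top\mathbf z+b_0)}{\lambda_0\sqrt p}.$$

By (10) and convexity, $g\in\overline{\mathcal G_1}$. On $\mathbb R^p$ we have $g(\mathbf z)=\Gamma(\|\mathbf z\|_2)$, where

$$\sqrt p\,\Gamma'(R)=\mathbb E\big[V\psi'(\lambda_0RV+b_0)\big]=\lambda_0R\,\psi''(b_0)+O\big(\lambda_0^2\|\psi'''\|_\infty\big)\qquad(0\le R\le1).$$

Fix $\lambda_0$ small in terms of $\sigma$ only. Then $|\Gamma'|\ge c_\sigma/\sqrt p$ on $[1/2,1]$.

Apply Lemma 12 to $F(u):=\Gamma(1/u)$ on $I$. Let $\mathbb P_\pm$ be the law of $\mathbf U/u$, with $u\sim\nu_\pm$ independent of $\mathbf U$. The function $f:=\psi(\lambda g+b)/\lambda$ lies in $\overline{\mathcal G_2}$ by (10), and

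$$\Big|\int f\,\mathrm d(\mathbb P_+-\mathbb P_-)\Big|\ge c_\sigma\tau p^{-3/2}\ge c_\sigma\rho^{5/d}m^{-3/2}.$$

A close enough member of $\mathcal G_2$ achieves half of this.

*Step 2: the discriminators.* Since $\mathbb P_\pm$ are supported on $\mathbb R^p$, it suffices to consider unit vectors $\theta\in\mathbb R^p$. Put $a:=\sqrt{1-\tau}$. For $u\in I$, the density of $\theta^\top\mathbf U/u$ at a point $t\in(-a,a)$ is

$$c_p\,u\,(1-u^2t^2)^{(p-3)/2}.$$

Since $p$ is odd, this is a polynomial in $u$ of degree at most $p-2$. Hence the projections of $\mathbb P_+$ and $\mathbb P_-$ onto $\theta$ coincide on $(-a,a)$.

Their common mass outside this interval is at most $\Pr(|U_1|\ge a)$. The substitution $t^2=a^2+\tau x^2$, under which $x\le t$, gives

$$\int_a^1(1-t^2)^{\frac{p-3}2}\mathrm dt=\tau^{\frac{p-1}2}\int_0^1(1-x^2)^{\frac{p-3}2}\,\frac xt\,\mathrm dx\le\rho\int_0^1(1-x^2)^{\frac{p-3}2}\mathrm dx.$$

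Thus $\Pr(|U_1|\ge a)\le\rho$, and $\mathrm{IPM}_{\mathcal V_{\mathrm{ridge}}}(\mathbb P_+,\mathbb P_-)\le2\rho$. Now apply (12). ∎

### A.5 PROOFS OF COROLLARIES 3 AND 4

*Proof of Corollary 3.* On the event of the cited theorem, $\mathrm{IPM}_{\mathcal V_{\mathrm R}}(\mathbb P_{h(\mathbf X)|S=s},\mathbb P_{h(\mathbf X)})\le\widehat\rho$ for all $h\in\mathcal E_n$ and $s\in\mathcal S_n$. Apply Theorem 1 to $f/B$ and take the supremum over $s$. ∎

*Proof of Corollary 4.* (i) By Theorem 1 and (1), we can choose $\rho=e^{-k}$, independently of $d$, such that $\mathrm{IPM}_{\mathcal V_{\mathrm R}}\le\rho$ implies $\mathrm{IPM}_{\mathcal N_L^\sigma}\le\varepsilon$. When $\Lambda=1$, take $k=C\varepsilon^{-2/3}$. In the other cases $k=C_L(\varepsilon^{-1}\log^{L-2}(1/\varepsilon))^{2/3}$ suffices, because $x\log^{L-2}(2L/x)$ is increasing near zero.

Put $M:=2/\rho$. Since $f$ is 1-Lipschitz, all probability measures $\mathbb P,\mathbb Q$ on $\mathbb B^d$ satisfy

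$$\Big|\int f\,\mathrm d(\mathbb P-\mathbb Q)\Big|\le\varepsilon+M\,\mathrm{IPM}_{\mathcal V_{\mathrm R}}(\mathbb P,\mathbb Q).\tag{13}$$

Let $\mathcal C$ be the convex set of shallow ReLU networks of total weight at most $M$. Suppose $f$ is at distance more than $\varepsilon/2$ from $\mathcal C$. The Hahn–Banach theorem then gives a signed measure $\mu$ of total variation norm 2 with

$$\int f\,\mathrm d\mu>\varepsilon+\sup_{g\in\mathcal C}\int g\,\mathrm d\mu.$$

As $\mathcal C$ contains every constant, $\mu$ has mass zero, so it is a difference of probability measures. This contradicts (13). Hence some $b+\sum_ja_jv_j\in\mathcal C$ is within $2\varepsilon/3$ of $f$.

To bound the width we use Maurey's sampling argument (Barron, 1993). Draw $J$ units independently with probabilities proportional to $|a_j|$. Give each the sign of its coefficient and the weight $\sum_j|a_j|/J$. Let $(\theta_i,\mu_i)$ be the sampled parameters and $\epsilon_i$ independent signs. By symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12), the expected uniform error is at most

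$$\frac{4M}J\,\mathbb E\sup_{\mathbf z\in\mathbb B^d}\Big|\sum_{i=1}^J\epsilon_i(\theta_i^\top\mathbf z+\mu_i)\Big|\le\frac{8M}{\sqrt J}.$$

Thus $J=\lceil(24M/\varepsilon)^2\rceil$ suffices.

(ii) Take $k:=c'\varepsilon^{-2/3}$, with $c'\le1$ small in terms of $\sigma$. For small $\varepsilon$ we have $1\le k\le d$ and $d\ge3$. Theorem 2 with $\rho=e^{-k}$ then gives $f\in\mathcal N_2^\sigma$ with $\mathrm{GDP}_\infty(f)\ge3\varepsilon$. A shallow network of total weight $M$ within $\varepsilon$ of $f$ forces $\mathrm{GDP}_\infty(f)\le2\varepsilon+Me^{-k}$. Hence $M\ge\varepsilon e^k\ge e^{k/2}$ for small $\varepsilon$. ∎

### A.6 PROOF OF PROPOSITION 5

*Proof.* Apply Lemma 12 with $I=[-1/2,1/2]$, $F(t)=t$ and $p=\lceil2k\rceil$. The resulting function $f_0(t):=\psi(\lambda t+b)/\lambda$ is 1-Lipschitz, and $|\int f_0\,\mathrm d(\nu_+-\nu_-)|\ge c_\sigma/k$.

Draw $t\sim\nu_\pm$ and, given $t$, independent signs $\xi_1,\dots,\xi_d$ of mean $t$. For $\mathbf v\in\{\pm1\}^d$, let $\mathbb P^{\mathbf v}_\pm$ be the law of $(v_j\xi_j/\sqrt d)_{j\le d}$.

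Expand the feature map on the cube as

$$K(\mathbf x/\sqrt d,\cdot)=\sum_{A\subset[d]}\Phi_A\prod_{j\in A}x_j.$$

By Parseval's identity, $\sum_A\|\Phi_A\|_K^2\le1$. Averaging over uniform $\mathbf v$ gives

$$\mathbb E_{\mathbf v}\,\mathrm{IPM}_{\mathcal V_K}(\mathbb P^{\mathbf v}_+,\mathbb P^{\mathbf v}_-)^2=\sum_A\|\Phi_A\|_K^2\Big(\int t^{|A|}\,\mathrm d(\nu_+-\nu_-)\Big)^2\le4\cdot4^{-p}\le4\rho^2.$$

Fix $\mathbf v$ for which this IPM is at most $2\rho$. The head $f(\mathbf z):=f_0(\mathbf v^\top\mathbf z/\sqrt d)$ lies in $\overline{\mathcal G_1}$ by (10). Its argument is the average of the $\xi_j$, which is within $d^{-1/2}$ of $t$ in mean absolute value. Therefore

$$\Big|\int f\,\mathrm d(\mathbb P^{\mathbf v}_+-\mathbb P^{\mathbf v}_-)\Big|\ge\frac{c_\sigma}k-\frac2{\sqrt d}\ge\frac{c_\sigma}{2k}$$

when $d\ge C_\sigma k^2$. Approximate $f$ by a member of $\mathcal G_1$ and apply (12). ∎
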